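\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\JF}{J^*_{\mathrm{FB}}}
\newcommand{\JN}{J^*_{\mathrm{noFB}}}
\allowdisplaybreaks

\begin{document}

\title{The Value of Erasure Feedback in Timely Multi-Process Estimation: A Sharp Bound for Signal-Independent Policies with Exponential Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A shared sensor samples $K$ independent, possibly different, Ornstein-Uhlenbeck processes under a total sampling frequency constraint. The samples pass one at a time through a server with i.i.d.\ service times, and each is erased independently with probability $\epsilon$. We ask how much erasure feedback can reduce the long-term average sum mean square error (MSE) when sampling and scheduling are optimized jointly over \emph{all} causal signal-independent policies. For exponential service times, we show that feedback is worth a factor of \emph{at most $1+\epsilon$}, for every $K$, all process parameters, and every sampling budget. No smaller constant is valid. The proof converts any policy that uses feedback into one that does not, with the same sampling frequency and at most $1+\epsilon$ times the MSE of each process. For exponential service, this one conversion also gives the factor $1+\epsilon$ for every nonnegative nondecreasing concave age penalty and for Kalman filtering of noisy samples, and it gives the sharp factor for each moment of the age of order at least one. For other service distributions with finite variance and noiseless samples, we prove the factor $1+\epsilon$ up to an explicit additive term, which is not needed when the sampling budget is small enough.
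\end{abstract}

\section{Introduction}

We are interested in what a feedback link is worth to a sensor that keeps a remote receiver informed about several random processes. With acknowledgements, the sensor can repeat a lost update at once and rearrange its schedule around the loss. Without them, it must act blindly. A return link costs energy and spectrum, so a designer would like to know how large the resulting difference in estimation quality can be.

The age of information (AoI) of a process is the time since the generation of its freshest delivered sample; see the survey \cite{survey}. If the sampling instants do not depend on the signal, the mean square error (MSE) of an Ornstein-Uhlenbeck (OU) process is a concave increasing function of its AoI \cite{ornee}. For a single source, threshold sampling is optimal over a reliable channel \cite{update-wait,ornee}, and over an erasure channel with feedback \cite{pan}. Joint sampling and scheduling of symmetric sources is treated in \cite{bedewy}, and cyclic scheduling of two heterogeneous sources without feedback in \cite{cyclic}.

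Our starting point is the work of Banawan, Arafa, and Seddik \cite{source}, in which $K$ OU processes share a sensor, an exponential server, and a channel with erasure probability $\epsilon$. That work fixes maximum-age-first (MAF) scheduling when feedback is present and round-robin (RR) scheduling when it is absent, and optimizes over a class of stationary waiting rules in each case. It sets aside the comparison between the two settings. When the processes differ, MAF and RR need not be optimal, and neither optimal policy is known.

Several results bear on this comparison. For one energy harvesting source with linear age and zero service time, Feng and Yang \cite{feng} find the optimal ages $\frac{1+\epsilon}{2(1-\epsilon)}$ without feedback and $\frac{1}{2(1-\epsilon)}$ with it, within broad policy classes. Their ratio is $1+\epsilon$. The same number is the many-source limit of the ratio between the zero-threshold RR and MAF formulas of \cite{arafa}, and of the ratio between the two lower bounds compared in \cite{zhu} for symmetric slotted networks. A finite-horizon single-source comparison is made in \cite{munari}. The constant $1+\epsilon$ is therefore familiar from special cases. For arbitrary heterogeneous sources, the best guarantee we know of is the factor $2$, achieved by stationary randomized scheduling for linear age in slotted time \cite{kadota,talak}. It is proved against a relaxed lower bound, which ignores conflicts between the sources and is in general not achievable.

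In this paper, we compare the two optima without computing or relaxing either of them. A sensor without feedback runs a private simulation of an arbitrary feedback policy. It transmits only the samples that succeed in the simulation, on a clock that is compressed by the factor $1-\epsilon$. The difficulty is that this schedule has to be followed causally on a real server with random delays. We resolve it by grouping each simulated success with the failures that \emph{follow} it. With exponential service, the compressed duration of such a group is distributed as one service time, so the two systems can be kept in exact step. This uses the classical invariance of the Poisson process under thinning and rescaling \cite{renyi}.

Our results hold for independent processes and signal-independent policies, and are as follows:
\begin{enumerate}
\item With exponential service, the optimal sum MSE without feedback is at most $1+\epsilon$ times the optimal sum MSE with feedback. The same holds for all nonnegative nondecreasing concave age penalties. For the $d$th moment of the age, $d=1,2,3,\dots$, the factors are the Eulerian polynomials $1+\epsilon$, $1+4\epsilon+\epsilon^2$, $1+11\epsilon+11\epsilon^2+\epsilon^3,\dots$ (Theorem~\ref{thm:main}).
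\item None of these constants can be lowered (Theorem~\ref{thm:sharp}).
\item With exponential service, the factor $1+\epsilon$ also holds when the samples carry Gaussian noise, although the MSE is then not a function of the age (Theorem~\ref{thm:noisy}).
\item For any service distribution with finite variance, and noiseless samples, the factor $1+\epsilon$ holds up to an explicit additive term (Theorem~\ref{thm:general}). For linear age in slotted time with a common erasure probability, this term is at most half a slot per source.
\end{enumerate}

\section{System Model}

The sensor observes $K$ independent processes
\begin{align}
dX_t^{[k]}=-\theta_kX_t^{[k]}\,dt+\sigma_k\,dW_t^{[k]},\qquad \theta_k\ge0,\quad \sigma_k>0,
\end{align}
where the $W^{[k]}$ are Wiener processes. The initial values are known to the receiver.

In its $j$th \emph{attempt}, the sensor samples process $\kappa_j$ at time $\ell_j\in[0,\infty]$. The sample occupies the server for a time $Y_j>0$. It is then delivered with its time stamp if $B_j=1$, and erased if $B_j=0$. The $Y_j$ are i.i.d.\ with mean $1/\mu$, and the $B_j$ are i.i.d.\ with
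\begin{align}
\Prob(B_j=1)=q\triangleq1-\epsilon,\qquad 0<\epsilon<1.
\end{align}
The two sequences are independent of each other and of the processes. Sampling is allowed only when the server is idle, i.e., $\ell_{j+1}\ge\ell_j+Y_j$. We write $Y$ for a generic service time that is independent of the system.

The sensor has a private random seed, and we distinguish two classes of policies:
\begin{enumerate}
\item \emph{With feedback:} $(\ell_j,\kappa_j)$ is any measurable function of the seed and $(Y_i,B_i)_{i<j}$.
\item \emph{Without feedback:} $(\ell_j,\kappa_j)$ is any measurable function of the seed and $(Y_i)_{i<j}$.
\end{enumerate}
Both classes are signal-independent. No stationarity or scheduling order is imposed. If $N(T)$ is the number of attempts in $[0,T]$, a policy is feasible when its \emph{sampling frequency} satisfies\footnote{We average over time, whereas \cite{source} averages over samples. The two conventions agree for the stationary policies considered there.}
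\begin{align}
\limsup_{T\to\infty}\frac{\E[N(T)]}{T}\le f_{\max}.
\end{align}
By the elementary renewal theorem, the sampling frequency of a feasible policy is at most $f\triangleq\min\{f_{\max},\mu\}$.

The AoI $\Delta_k(t)$ is $t$ minus the latest time stamp of process $k$ delivered by time $t$, with time stamp $0$ before the first delivery. A \emph{penalty} is a nondecreasing function $p:[0,\infty)\to[0,\infty)$. Its integral $P(x)\triangleq\int_0^xp(a)\,da$ is convex. The cost of process $k$ under policy $\pi$ is
\begin{align}
J_k^\pi(p)\triangleq\limsup_{T\to\infty}\frac1T\,\E\int_0^Tp(\Delta_k(t))\,dt.
\end{align}
The long-term average MSE of the minimum MSE estimator is $J_k^\pi(p_k)$ for the concave penalty \cite{ornee,source}
\begin{align}\label{eq:ou}
p_k(a)=\frac{\sigma_k^2}{2\theta_k}\left(1-e^{-2\theta_ka}\right),
\end{align}
which is read as $\sigma_k^2a$ when $\theta_k=0$.

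For given penalties $p_1,\dots,p_K$, let $\JF$ and $\JN$ be the infima of $\sum_kJ_k^\pi(p_k)$ over feasible policies with and without feedback. Clearly $\JF\le\JN$. Our goal is to find the largest possible value of $\JN/\JF$.

Throughout, $M$ is geometric with $\Prob(M=j)=q\epsilon^{j-1}$ for $j\ge1$, and
\begin{align}
\xi\triangleq qM,\qquad\text{so that}\qquad\E[\xi]=1,\quad\E[\xi^2]=1+\epsilon.
\end{align}
We write $Z$ for the sum of $M$ i.i.d.\ service times that are independent of $M$.

\section{Simulated Feedback: Problem Re-Formulation}

In this section, we express the cost through the sampling instants, construct the policy without feedback, and quantify the effect of erasures that the sensor does not see.

\subsection{Re-Formulation in Terms of Sampling Instants}

Let $U_k(t)$ be the latest instant in $[0,t]$ at which an unerased sample of process $k$ was \emph{taken}, with $U_k(t)=0$ if there is none or if $t<0$. We call $A_k(t)\triangleq t-U_k(t)$ the \emph{sampling age}. Note that $A_k(t)\le\Delta_k(t)$.

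\begin{lemma}\label{lem:delay}
For every policy, every penalty $p$, and every $T>0$,
\begin{align}\label{eq:delay}
\E\int_0^Tp(\Delta_k(t))\,dt=\E[P(Y\wedge T)]+\E\int_0^{(T-Y)^+}p(A_k(s)+Y)\,ds.
\end{align}
If $p$ is concave and $\E[Y^2]<\infty$, then
\begin{align}\label{eq:delay2}
J_k^\pi(p)=\limsup_{T\to\infty}\frac1T\,\E\int_0^Tp(A_k(s)+Y)\,ds.
\end{align}
\end{lemma}

\begin{Proof}
Fix $s\ge0$, and let $S$ be the instant of the first unerased sample of process $k$ taken after $s$, with $S=\infty$ if there is none. Deliveries occur in order, so $t-\Delta_k(t)>s$ if and only if this sample is delivered by time $t$. The instant $\ell_j$, and the event that attempt $j$ is this sample, are determined by the seed, the earlier attempts, and $B_j$. They are therefore independent of $Y_j$. Summing over $j$,
\begin{align}
\Prob(t-\Delta_k(t)>s)=\Prob(S+Y\le t)=\Prob(U_k(t-Y)>s).
\end{align}
Hence $\Delta_k(t)$ has the distribution of $t-U_k(t-Y)$. This equals $t$ if $Y>t$, and $A_k(t-Y)+Y$ otherwise. Integrating over $t$ gives \eqref{eq:delay}.

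A concave penalty grows at most linearly, so $\E[P(Y)]<\infty$, and \eqref{eq:delay} gives ``$\le$'' in \eqref{eq:delay2}. For the reverse inequality, assume $J_k^\pi(p)<\infty$ and fix $y>0$. On $\{Y\le y\}$, use \eqref{eq:delay} with horizon $T+y$. On $\{Y>y\}$, use the subadditivity bound $p(A_k+Y)\le p(\Delta_k)+p(Y)$. The right side of \eqref{eq:delay2} is then at most
\[
\left(1+\Prob(Y>y)\right)J_k^\pi(p)+\E\left[p(Y)\mathbf 1\{Y>y\}\right].
\]
Letting $y\to\infty$ completes the proof.
\end{Proof}

\subsection{Converting a Policy with Feedback}

Fix a policy $\pi$ with feedback, and consider a \emph{virtual} copy of the system that is run by $\pi$. Virtual sampling instants and ages carry a hat.

Cut the virtual sequence of service times and erasure outcomes into \emph{blocks}, with a cut just \emph{before} each unerased attempt. Block $0$ consists of the erased attempts, if any, that precede the first unerased one. For $n\ge1$, block $n$ consists of the $n$th unerased attempt and the erased attempts between it and the next unerased one. The blocks are independent. For $n\ge1$ they are identically distributed, and the total service time $Z_n$ of block $n$ has the distribution of $Z$.

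Let $\hat S_n$ and $k_n$ be the instant and the process of the $n$th unerased virtual sample. The position of the cuts has two consequences:
\begin{align}\label{eq:blocks}
(\hat S_n,k_n)\text{ is determined by the seed and blocks }0,\dots,n-1;\qquad \hat S_{n+1}\ge\hat S_n+Z_n.
\end{align}
Both hold even if $\pi$ waits, or switches to another process, after an erasure.

Now fix a coupling of the service distribution and the distribution of $Z$. Algorithm~\ref{alg} defines a policy $\pi^\circ$ for the \emph{real} system. All of its draws use fresh private randomness, and it stops sampling if $\pi$ does.

\begin{algorithm}[h]
\caption{The Policy $\pi^\circ$ Obtained from $\pi$}\label{alg}
\begin{algorithmic}
\State Draw the seed of $\pi$ and block $0$. Compute $(\hat S_1,k_1)$ and set $S_1\gets q\hat S_1$.
\For{$n=1,2,\dots$}
\State Sample process $k_n$ at time $S_n$, and observe the real service time $Y_n$.
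\State Draw $Z_n$ from its conditional distribution given $Y_n$ under the coupling.
\State Draw block $n$ from its conditional distribution given its total $Z_n$.
\State Feed block $n$ to $\pi$, and compute $(\hat S_{n+1},k_{n+1})$.
\State $S_{n+1}\gets S_n+Y_n+q\,(\hat S_{n+1}-\hat S_n-Z_n)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sim}
The policy $\pi^\circ$ is a policy without feedback, and the virtual system has the law of a system run by $\pi$. The real erasures are independent of the virtual system and the real service times. With $D_n\triangleq Y_n-qZ_n$,
\begin{align}\label{eq:clock}
S_n=q\hat S_n+\sum_{i<n}D_i.
\end{align}
If service is exponential, then $Z_n=Y_n/q$ is a valid coupling, and it gives $S_n=q\hat S_n$ for all $n$.
\end{lemma}

\begin{Proof}
By \eqref{eq:blocks}, the pair $(S_{n+1},k_{n+1})$ is known at time $S_n+Y_n$, and $S_{n+1}\ge S_n+Y_n$. The real erasures are never consulted. Block $n$ is generated from $Y_n$ and fresh randomness only, so the blocks are independent and have the correct distributions. Summing the last line of the algorithm gives \eqref{eq:clock}. Finally, a geometric$(q)$ sum of independent $\exp(\mu)$ variables is $\exp(q\mu)$, which is the distribution of $Y_n/q$.
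\end{Proof}

The event that virtual attempt $j$ starts by time $T$ is independent of the erasure outcome of that attempt. Hence the number $\hat N(T)\triangleq\#\{n\ge1:\hat S_n\le T\}$ of unerased virtual samples satisfies
\begin{align}\label{eq:count}
\E[\hat N(T)]=q\,\E^\pi[N(T)].
\end{align}

\subsection{The Effect of Unobserved Erasures}

Without feedback, the unerased samples are an independent thinning of the attempts. The next lemma bounds the cost of such a thinning from both sides. For linear age, an exact formula and a lower bound of this type appear in \cite{zhu}.

\begin{lemma}\label{lem:thin}
Let $n$ fixed points divide $[0,T]$ into intervals of lengths $g_0,\dots,g_n$. Keep each point independently with probability $q$, and let $A(t)$ be the time since the last kept point, or since $0$ if there is none. For every penalty $p$,
\begin{align}\label{eq:thin}
\sum_{j\ge1}q^2\epsilon^{j-1}(n+j)\,P\!\left(\frac{jT}{n+j}\right)\le\E\int_0^Tp(A(t))\,dt\le q\sum_{i=0}^n\E[P(Mg_i)].
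\end{align}
\end{lemma}

\begin{Proof}
Add infinitely many points at $0$ and at $T$, and thin them in the same way. This sets $g_i=0$ for $i\notin\{0,\dots,n\}$ and does not change the integral. Two points whose indices differ by $j$ are consecutive kept points with probability $q^2\epsilon^{j-1}$. Therefore,
\begin{align}
\E\int_0^Tp(A(t))\,dt=\sum_{j\ge1}q^2\epsilon^{j-1}\sum_{i\in\mathbb Z}P(g_i+\dots+g_{i+j-1}).
\end{align}
By convexity, $P(g_i+\dots+g_{i+j-1})\le\frac1j\sum_{l=i}^{i+j-1}P(jg_l)$. The inner sum is thus at most $\sum_iP(jg_i)$, which gives the upper bound. For the lower bound, exactly $n+j$ of the index windows meet $\{0,\dots,n\}$, and the corresponding arguments of $P$ add up to $jT$. Apply Jensen's inequality to these $n+j$ terms.
\end{Proof}

\section{Value of Feedback Characterization with Exponential Service}

In this section, we prove the main bound and then show that it is sharp.

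\begin{theorem}\label{thm:main}
Let service be exponential. Let $\pi$ be any policy with feedback, and let $\pi^\circ$ be the policy without feedback given by Algorithm~\ref{alg} with $Z_n=Y_n/q$. Then $\pi^\circ$ has the same sampling frequency as $\pi$. Moreover, if $p$ and $\hat p$ are penalties with $\E[P(Y)]<\infty$ and
\begin{align}\label{eq:cond}
\E\left[\xi\,p(\xi a+y)\right]\le\hat p(a+y)\qquad\text{for all }a,y\ge0,
\end{align}
then $J_k^{\pi^\circ}(p)\le J_k^\pi(\hat p)$ for every $k$. In particular,
\begin{align}
J_k^{\pi^\circ}(p)&\le(1+\epsilon)\,J_k^\pi(p)&&\text{for every concave penalty }p,\label{eq:concave}\\
J_k^{\pi^\circ}(p)&\le\E[\xi^{d+1}]\,J_k^\pi(p)&&\text{for }p(a)=a^d,\ d\ge1.\label{eq:power}
\end{align}
Consequently, for all $K$, $\mu$, $f_{\max}$, $\theta_k\ge0$, and $\sigma_k$, the optimal sum MSE satisfies
\begin{align}\label{eq:headline}
\JF\le\JN\le(1+\epsilon)\,\JF.
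\end{align}
\end{theorem}

\begin{Proof}
By Lemma~\ref{lem:sim}, $S_n=q\hat S_n$. So $\pi^\circ$ makes $\hat N(T)$ attempts in $[0,qT]$, and \eqref{eq:count} shows that the two sampling frequencies are equal.

Fix $k$, $T$, and $y\ge0$, and put $H=(T-y)^+$. Condition on the virtual system. Its unerased samples of process $k$ divide $[0,H]$ into intervals of lengths $\hat g_i$. The real attempts for process $k$ then divide $[0,qH]$ into intervals of lengths $q\hat g_i$, and the real channel thins these attempts independently. Applying Lemma~\ref{lem:thin} to the penalty $p(\cdot+y)$,
\begin{align}
\E\left[\int_0^{qH}p(A_k(s)+y)\,ds\,\Big|\,\text{virtual system}\right]
&\le q\sum_i\E_\xi\int_0^{\xi\hat g_i}p(u+y)\,du\notag\\
&=q\sum_i\int_0^{\hat g_i}\E[\xi\,p(\xi a+y)]\,da\notag\\
&\le q\int_0^H\hat p(\hat A_k(s)+y)\,ds.
\end{align}
Since $(qT-y)^+\le qH$, we can average over $y\sim Y$ and apply \eqref{eq:delay} in both systems to get
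\begin{align}\label{eq:finite}
\E\int_0^{qT}p(\Delta_k(t))\,dt\le\E[P(Y)]+q\,\E\int_0^T\hat p(\hat\Delta_k(t))\,dt.
\end{align}
Dividing by $qT$ and letting $T\to\infty$ gives $J_k^{\pi^\circ}(p)\le J_k^\pi(\hat p)$.

It remains to check \eqref{eq:cond} in the two special cases. Since $\E[\xi]=1$, weighting by $\xi$ defines a probability measure, under which $\xi$ has mean $1+\epsilon$. For concave $p$, Jensen's inequality under this measure gives
\begin{align}\label{eq:jensen}
\E[\xi\,p(\xi a+y)]\le p\big((1+\epsilon)a+y\big)\le p\big((1+\epsilon)(a+y)\big)\le(1+\epsilon)\,p(a+y),
\end{align}
where the last step uses concavity and $p(0)\ge0$. This proves \eqref{eq:concave}. For $p(a)=a^d$, put $C=\E[\xi^{d+1}]\ge1$. Minkowski's inequality under the same measure gives
\begin{align}
\E[\xi(\xi a+y)^d]\le\left(C^{1/d}a+y\right)^d\le C(a+y)^d,
\end{align}
which proves \eqref{eq:power}. Finally, \eqref{eq:headline} follows by summing \eqref{eq:concave} over the penalties \eqref{eq:ou} and taking the infimum over feasible $\pi$.
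\end{Proof}

\begin{remark}
The conversion does not depend on the penalties, so one policy $\pi^\circ$ meets all of these bounds at once, for every process. If $\pi$ uses MAF scheduling, its unerased samples cycle through the processes, and $\pi^\circ$ uses RR scheduling. The two schedulers of \cite{source} are thus one instance of the correspondence $\pi\mapsto\pi^\circ$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} remains true if process $k$ has its own erasure probability $\epsilon_k\le\epsilon$. Give each virtual attempt an independent uniform variable. Declare the attempt unerased if this variable is at most $1-\epsilon_k$, and \emph{marked} if it is at most $q$. Run Algorithm~\ref{alg} with marked attempts in place of unerased ones. Given the history seen by $\pi$, each unerased virtual sample of process $k$ is independently marked and then unerased in the real system with probability $\frac{q}{1-\epsilon_k}(1-\epsilon_k)=q$. This is the thinning that the proof requires.
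\end{remark}

\begin{remark}
For Wiener processes, or weighted AoI, the sensor does not even need to know $\epsilon$. Let $I(\pi,\epsilon)$ be the weighted long-term average sampling age. By \eqref{eq:delay2}, the sum MSE is $I(\pi,\epsilon)+\sum_k\sigma_k^2/\mu$. Suppose that $\pi_0$ is optimal for the erasure-free channel. For every feasible $\pi$ with feedback, Lemma~\ref{lem:thin}, the optimality of $\pi_0$, and $S_n=q\hat S_n$ give, in turn,
\[
I(\pi_0,\epsilon)\le\frac{1+\epsilon}{q}\,I(\pi_0,0)\le\frac{1+\epsilon}{q}\,I(\pi^\circ,0)=(1+\epsilon)\,I(\pi,\epsilon).
\]
So, with exponential service, $\pi_0$ is within a factor $1+\epsilon$ of $\JF$ for all $\epsilon$ simultaneously.
\end{remark}

We now turn to sharpness. The extremal regime is the one in which service times are small compared with the time between updates of a process, as in the zero-delay model of \cite{feng}. The next result does not need exponential service.

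\begin{theorem}\label{thm:sharp}
Let all $K$ processes have the same penalty $p$. Put $\tau=K/(qf)$ and $\Gamma=\tau+\sum_{n=1}^K(Z_n-\E[Z])$, where the $Z_n$ are independent copies of $Z$. For any service distribution,
\begin{align}\label{eq:bounds}
\JN\ge\frac K\tau\,\E[P(\xi\tau)],\qquad\qquad\JF\le\frac K\tau\,\E[P(\Gamma+Y)].
\end{align}
If $p(a)=a^d$ with $d\ge1$ and $\E[Y^{d+1}]<\infty$, then, for fixed $\epsilon$ and service distribution,
\begin{align}\label{eq:limit}
\liminf_{\tau\to\infty}\frac{\JN}{\JF}\ge\E[\xi^{d+1}].
\end{align}
With exponential service, the supremum of $\JN/\JF$ over OU systems with all $\theta_k>0$ equals $1+\epsilon$. This holds for each fixed $K$ when $f_{\max}$ is allowed to vary, and for each fixed $f_{\max}$ when $K$ is allowed to vary.
\end{theorem}

\begin{Proof}
Consider a feasible policy without feedback. Its attempts are independent of the erasures, and $\Delta_k\ge A_k$, so the lower bound in \eqref{eq:thin} applies to each process given its attempts. Since $P$ is convex with $P(0)=0$, the function
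\[
\phi_j(n)\triangleq(n+j)\,P\!\left(\frac{jT}{n+j}\right)
\]
is convex and nonincreasing in $n\ge0$. Fix $f'>f$, so that $\E[N(T)]\le f'T$ for large $T$. Jensen's inequality, over both the randomness and the process index, gives
\begin{align}
\frac1T\sum_{k=1}^K\E\int_0^Tp(\Delta_k(t))\,dt\ge\frac KT\sum_{j\ge1}q^2\epsilon^{j-1}\phi_j\!\left(\frac{f'T}{K}\right).
\end{align}
By Fatou's lemma, the lower limit of the right side is at least $qf'\,\E[P(MK/f')]$. Letting $f'\downarrow f$ proves the first bound in \eqref{eq:bounds}.

With feedback, serve the processes cyclically. Resample the same process immediately after an erasure, and wait for the fixed time $(1/f-1/\mu)/q$ after each delivery. Consecutive unerased samples are $1/(qf)$ apart on average, so the sampling frequency is $f$. The intervals between unerased samples of one process are i.i.d.\ copies of $\Gamma$, and the initial interval is stochastically no longer than $\Gamma$. If $\E[P(\Gamma+Y)]<\infty$, then \eqref{eq:delay} and the renewal-reward theorem bound the cost of each process by $\E[P(\Gamma+Y)-P(Y)]/\tau$. This proves the second bound.

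Now let $p(a)=a^d$. The first bound equals $K\tau^d\,\E[\xi^{d+1}]/(d+1)$. By the Marcinkiewicz-Zygmund inequality, the $L^{d+1}$ norm of $\Gamma+Y-\tau$ is $O(\sqrt K)$. This is $O(\sqrt\tau)$, because $K\le q\mu\tau$. The second bound is therefore $(1+o(1))K\tau^d/(d+1)$, and \eqref{eq:limit} follows.

Finally, take identical OU processes with $\sigma_k=1$ and $\theta_k=\theta$. As $\theta\downarrow0$, the penalty \eqref{eq:ou} increases to $a$, so both bounds in \eqref{eq:bounds} converge to their values for $d=1$. Then let $\tau\to\infty$, through either $f_{\max}\to0$ or $K\to\infty$. The supremum is thus at least $1+\epsilon$, and Theorem~\ref{thm:main} gives equality.
\end{Proof}

\begin{remark}
The restriction $\theta_k\ge0$ cannot be dropped. Take identical processes with $\theta<0$ and exponential service. The first bound in \eqref{eq:bounds} is infinite when $\epsilon e^{2|\theta|K/f}\ge1$, while the second is finite when $2|\theta|<q\mu$. For unstable processes, feedback can make the difference between a finite and an infinite MSE.
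\end{remark}

\section{Value of Feedback Characterization with Noisy Samples}

In this section, each sample of process $k$ is corrupted by independent Gaussian noise of variance $r_k\ge0$. The sampling and delivery times are independent of the signals and the noise, so the minimum MSE estimator is the Kalman filter. Its error depends on all past samples, and Lemma~\ref{lem:thin} no longer applies. We use instead the potential function
\begin{align}\label{eq:V}
V(v,x)\triangleq\frac{(1-\epsilon^2)(v-x)^2+\epsilon^2x^2}{2\epsilon}\ge0,
\end{align}
in which $v$ will be the virtual error and $x$ a bound on the expected real error.

\begin{theorem}\label{thm:noisy}
Let service be exponential, and let $\pi$ and $\pi^\circ$ be as in Theorem~\ref{thm:main}. For every $k$, $\theta_k\ge0$, and $r_k\ge0$, the long-term average MSE of process $k$ under $\pi^\circ$ is at most $1+\epsilon$ times that under $\pi$. Hence \eqref{eq:headline} also holds with noisy samples.
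\end{theorem}

\begin{Proof}
The case $r_k=0$ is Theorem~\ref{thm:main}, so assume $r_k>0$. We drop the index $k$, put $\alpha=2\theta$, and let $p$ be the function \eqref{eq:ou}. Let $Q(s)$ be the error variance at time $s$ given the unerased samples \emph{taken} by time $s$. Then $Q(0)=0$, and $\dot Q=\sigma^2-\alpha Q$ between samples. At an unerased sample, $Q$ jumps to
\begin{align}
\varphi(Q)\triangleq\frac{rQ}{r+Q}.
\end{align}

We first remove the service delay. Suppose the $i$th unerased sample is taken at time $t_i$ and lowers $Q$ by $\delta_i$. Deliveries occur in order, so the receiver's error variance at time $t$ is
\[
p(t)-\sum_i\delta_ie^{-\alpha(t-t_i)}\,\mathbf 1\{\text{sample $i$ is delivered by time $t$}\}.
\]
The service time of sample $i$ is independent of $(t_i,\delta_i)$. In expectation, we may therefore replace the indicator by $\mathbf 1\{t_i+Y\le t\}$. Using $p(t)=p(y)+e^{-\alpha y}p(t-y)$ and integrating, we obtain the analogue of \eqref{eq:delay}:
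\begin{align}\label{eq:delaynoisy}
\int_0^T\mathrm{MSE}(t)\,dt=\E[P(Y\wedge T)]+\E\int_0^{(T-Y)^+}\left(p(Y)+e^{-\alpha Y}Q(s)\right)ds.
\end{align}
By the step that led to \eqref{eq:finite}, it now suffices to prove that, for every $H\ge0$,
\begin{align}\label{eq:goal}
\E\int_0^{qH}Q(s)\,ds\le q(1+\epsilon)\,\E\int_0^H\hat Q(s)\,ds.
\end{align}

Condition on the virtual system, and put $v(s)=\hat Q(s)$. Define $x(s)$ by $x(0)=0$ and $\dot x=q(\sigma^2-\alpha x)$, with a jump $x\mapsto\epsilon x+q\varphi(x)$ at each unerased virtual sample of this process. The real attempts occur at $q$ times these instants, and $\varphi$ is concave and increasing. Jensen's inequality at each jump, as in \cite{sinopoli}, shows that the conditional mean of $Q(qs)$ is at most $x(s)$. Thus \eqref{eq:goal} follows from
\begin{align}\label{eq:goal2}
\int_0^Hx(s)\,ds\le(1+\epsilon)\int_0^Hv(s)\,ds,
\end{align}
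which we prove by following $V(v(s),x(s))$.

Put $u=v-x$. Between jumps, $\dot u=\epsilon(\sigma^2-\alpha x)-\alpha u$, and so
\begin{align}
\dot V&=q\sigma^2\big((1+\epsilon)v-x\big)-q\alpha\left(\epsilon x^2+(1+\epsilon)xu+\frac{1+\epsilon}{\epsilon}u^2\right)\notag\\
&\le q\sigma^2\big((1+\epsilon)v-x\big).\label{eq:drift}
\end{align}
The quadratic form is nonnegative because $(1+\epsilon)^2\le4(1+\epsilon)$.

At a jump, put
\[
b=x-\varphi(x)=\frac{x\varphi(x)}{r},\qquad\lambda=\frac{r^2}{(r+v)(r+x)}\le1.
\]
Then $\varphi(v)-\varphi(x)=\lambda u$, so $(u,x)$ jumps to $(\lambda u-\epsilon b,\,x-qb)$. If $V^+$ denotes the value after the jump, expanding gives
\begin{align}\label{eq:jump}
\frac{2\epsilon}{q}\,(V-V^+)=(1+\epsilon)\left((1-\lambda^2)u^2+2\epsilon\lambda bu\right)+2\epsilon^2b\,\varphi(x).
\end{align}
If $\lambda=1$, then $x=b=0$, and this vanishes. Otherwise, for fixed $\lambda$, $b$, and $x$, the right side is at least its minimum over $u\in\mathbb R$, which is
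\[
\epsilon^2b\left(2\varphi(x)-\frac{(1+\epsilon)\lambda^2b}{1-\lambda^2}\right).
\]
Since $\lambda\le r/(r+x)$, we have $\lambda^2(1+x/r)\le1$, and hence $\lambda^2b\le(1-\lambda^2)\varphi(x)$. The minimum is therefore nonnegative, so $V$ does not increase at jumps.

Since $V$ starts at $0$ and is nonnegative, integrating \eqref{eq:drift} over $[0,H]$ gives \eqref{eq:goal2}.
\end{Proof}

\section{Value of Feedback with General Service Times}

In this section, we return to noiseless samples and allow any service distribution with $\E[Y^2]<\infty$. By \eqref{eq:clock}, the real clock now differs from the compressed virtual clock by a random walk with zero-mean steps $D_n=Y_n-qZ_n$. We run Algorithm~\ref{alg} with the coupling that minimizes
\begin{align}
w^2\triangleq\E[D_n^2].
\end{align}
Thus $w$ is the quadratic Wasserstein distance between the distributions of $Y$ and $qZ$, and $w=0$ for exponential service. One possible coupling makes $Y_n$ the first term of the sum $Z_n$. The other terms then have total variance $\frac\epsilon q\mathrm{Var}(Y)+\frac{\epsilon}{q^2\mu^2}$, which gives
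\begin{align}\label{eq:w}
w^2\le\epsilon^2\mathrm{Var}(Y)+\epsilon q\,\mathrm{Var}(Y)+\frac{\epsilon}{\mu^2}=\epsilon\,\E[Y^2].
\end{align}

\begin{theorem}\label{thm:general}
Let $\E[Y^2]<\infty$, and let $\pi$ be a feasible policy with feedback. Then $\pi^\circ$ is feasible. For every $k$, and every concave penalty $p$ whose right derivative satisfies $L\triangleq\E[p'(Y)]<\infty$,
\begin{align}\label{eq:general}
J_k^{\pi^\circ}(p)\le(1+\epsilon)\,J_k^\pi(p)+\frac{(1+\epsilon)fLw^2}{2\epsilon}-\epsilon\,\E[p(Y)].
\end{align}
In particular, \eqref{eq:headline} holds for this service distribution whenever
\begin{align}\label{eq:budget}
f\le\frac{2\epsilon}{(1+\epsilon)\,\E[Y^2]}\;\min_k\frac{\E[p_k(Y)]}{\E[p_k'(Y)]}.
\end{align}
\end{theorem}

\begin{Proof}
We drop the index $k$. Fix a virtual horizon $H$, and write $\hat N=\hat N(H)$. The corresponding real horizon is
\begin{align}
\Theta\triangleq qH+\sum_{n=1}^{\hat N}D_n.
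\end{align}
Let $\mathcal F_n$ be generated by the seed of $\pi$, blocks $0,\dots,n$, and $Y_1,\dots,Y_n$. By \eqref{eq:blocks}, the event $\{n\le\hat N\}$ belongs to $\mathcal F_{n-1}$, while $(D_n,Z_n)$ is independent of $\mathcal F_{n-1}$. By \eqref{eq:count}, $\E[\hat N]\le(qf+o(1))H$.

\emph{Step 1: A potential for the penalty $a\wedge c$.} Fix $0<c<\infty$. For $v\in[0,c]$ and $x\in\mathbb R$, define
\[
\Psi(x)\triangleq\int_0^x(a\wedge c)\,da,\qquad F(v,x)\triangleq\Psi(x)+V(v,x\wedge c),\qquad\gamma(v,x)\triangleq\frac{1+\epsilon}{\epsilon}(x-qv),
\]
with $V$ as in \eqref{eq:V}. Then $\partial_xF=\gamma(v,x)$ for $x<c$, and $\partial_xF=c$ for $x>c$. Since $\gamma(v,c)\ge c$, the function $x\mapsto F(v,x)-\frac{1+\epsilon}{2\epsilon}x^2$ is concave. Hence, for $x\le c$ and every real $D$,
\begin{align}\label{eq:F1}
F(v,x+D)\le F(v,x)+\gamma(v,x)D+\frac{1+\epsilon}{2\epsilon}D^2.
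\end{align}

Next, $\partial_vF=\frac{q(1+\epsilon)}{\epsilon}(v-x\wedge c)$. Along the motion $v(s)=(v_0+s)\wedge c$, $x(s)=x_0+qs$, we therefore have
\[
\frac1q\,\frac{dF}{ds}=
\begin{cases}
(1+\epsilon)v,&v<c,\ x<c,\\
\frac{1+\epsilon}{\epsilon}(x-qc),&v=c,\ x<c,\\
c-\frac{1+\epsilon}{\epsilon}(c-v),&v\le c,\ x>c.
\end{cases}
\]
In all three cases,
\begin{align}\label{eq:F2}
\frac{dF}{ds}\le q(1+\epsilon)v.
\end{align}
Finally, \eqref{eq:V} gives
\begin{align}\label{eq:F3}
V(0,\epsilon x)=\frac{\epsilon x^2}{2}\le V(v,x).
\end{align}

\emph{Step 2: Comparison up to time $\Theta$.} Let $\chi(t)$ be $0$ for $t\le0$. For $t>0$, let it grow at unit rate while it is below $c$, and let it be multiplied by $\epsilon$ at each real attempt for process $k$. By Jensen's inequality, the mean of $A(t)\wedge c$ over the real erasures is at most $\chi(t)$.

Put $\hat S_0=S_0=D_0=0$. For $0\le n\le\hat N$, let
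\[
v_n=\hat A(\hat S_n)\wedge c,\qquad x_n=\chi(S_n),\qquad T_n=(\hat S_{n+1}\wedge H)-\hat S_n,\qquad G_n=qT_n+D_n,
\]
where $v_n$ and $x_n$ are the values just after the $n$th sample. Apply \eqref{eq:F1} with $D=D_n$, and then integrate \eqref{eq:F2} over a time $T_n$. This gives
\begin{align}
&\Psi(x_n+G_n)-\Psi(x_n)+V\big((v_n+T_n)\wedge c,\,(x_n+G_n)\wedge c\big)-V(v_n,x_n)\notag\\
&\qquad\le q(1+\epsilon)\int_{\hat S_n}^{\hat S_n+T_n}(\hat A(s)\wedge c)\,ds+\gamma(v_n,x_n)D_n+\frac{1+\epsilon}{2\epsilon}D_n^2.\label{eq:segment}
\end{align}

For $n<\hat N$, we have $G_n=S_{n+1}-S_n\ge0$ by \eqref{eq:clock}. The difference of the $\Psi$ terms is then $\int_{S_n}^{S_{n+1}}\chi$. The first $V$ term is at least $V(v_{n+1},x_{n+1})$: it is equal to it if $k_{n+1}\ne k$, and \eqref{eq:F3} applies if $k_{n+1}=k$.

For $n=\hat N$, we have $S_n+G_n=\Theta$, and $G_n$ may be negative. For $u\ge0$, the definition of $\chi$ gives $\chi(S_n+u)\le(x_n+u)\wedge c$ and $\chi(S_n-u)\ge x_n-u$. So, for either sign of $G_n$, the difference of the $\Psi$ terms is at least the signed integral $\int_{S_n}^\Theta\chi$.

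Now sum \eqref{eq:segment} over $n$, using $V(v_0,x_0)=0$ and $V\ge0$, and take expectations. The coefficient $\gamma(v_n,x_n)\mathbf 1\{n\le\hat N\}$ is bounded and $\mathcal F_{n-1}$-measurable, and $\E[\hat N]<\infty$. Hence the terms linear in $D_n$ have total mean zero. Since $\Theta$ does not depend on the real erasures, we obtain
\begin{align}\label{eq:trunc}
\E\int_0^{\Theta^+}(A(t)\wedge c)\,dt\le q(1+\epsilon)\,\E\int_0^H(\hat A(s)\wedge c)\,ds+\frac{1+\epsilon}{2\epsilon}\,w^2\,\E[\hat N].
\end{align}
By monotone convergence, this also holds for $c=\infty$.

The function $g(a)\triangleq\E[p(a+Y)]-\E[p(Y)]$ is concave and nondecreasing, with $g(0)=0$ and $g'(0)=L$. It can therefore be written as $g(a)=\int_{(0,\infty]}(a\wedge c)\,\rho(dc)$ for a measure $\rho$ of total mass $L$. Integrating \eqref{eq:trunc} against $\rho$,
\begin{align}\label{eq:mixed}
\E\int_0^{\Theta^+}g(A(t))\,dt\le q(1+\epsilon)\,\E\int_0^Hg(\hat A(s))\,ds+\frac{1+\epsilon}{2\epsilon}\,Lw^2\,\E[\hat N].
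\end{align}

\emph{Step 3: Passing to a deterministic horizon.} Fix $0<\delta<q$, and put $h=(q-\delta)H$. On $[0,h]$ we have $g(A(t))\le Lh$. So replacing $\Theta^+$ by $h$ in \eqref{eq:mixed} adds at most $Lh\,\E[(h-\Theta)^+]$. We claim that $\E[(h-\Theta)^+]\to0$ as $H\to\infty$.

A random walk whose i.i.d.\ steps have negative mean and finite variance has an integrable supremum \cite{kw}. Thus $\Lambda\triangleq\sup_{m\ge0}\sum_{n=1}^m(-D_n-\delta Z_n/2)$ is integrable. Since $\sum_{n<\hat N}Z_n\le H$ and $-D_n\le Z_n$,
\[
(h-\Theta)^+=\Big(-\sum_{n=1}^{\hat N}D_n-\delta H\Big)^+\le\left(\Lambda-\frac{\delta H}{4}\right)^++\sum_{n=1}^{\hat N}\left(Z_n-\frac{\delta H}{4}\right)^+.
\]
The mean of the first term tends to $0$. By Wald's identity and $\E[Z^2]<\infty$, the mean of the second is $O(H)\cdot o(1/H)$. This proves the claim.

Divide by $h$, let $H\to\infty$, and then let $\delta\downarrow0$. Using \eqref{eq:delay2} in both systems, we get
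\[
J_k^{\pi^\circ}(p)-\E[p(Y)]\le(1+\epsilon)\big(J_k^\pi(p)-\E[p(Y)]\big)+\frac{(1+\epsilon)fLw^2}{2\epsilon},
\]
which is \eqref{eq:general}.

\emph{Step 4: The sampling constraint.} By \eqref{eq:clock}, $S_{\hat N+1}>\Theta$. So $\pi^\circ$ makes at most $\hat N$ attempts in $[0,h]$, unless $\Theta<h$. By Chebyshev's inequality and Wald's second identity,
\[
\Prob(\Theta<h)\le\frac{w^2\,\E[\hat N]}{\delta^2H^2}=O(1/H).
\]
The number of attempts in $[0,h]$ is always at most one plus the renewal count of the $Y_n$, whose second moment is $O(H^2)$. The Cauchy-Schwarz inequality then gives $\E^{\pi^\circ}[N(h)]\le\E[\hat N]+O(\sqrt H)$. Hence the sampling frequency of $\pi^\circ$ is at most $qf/(q-\delta)$ for every $\delta$, and $\pi^\circ$ is feasible.

Finally, under \eqref{eq:budget}, the bound \eqref{eq:w} shows that the last two terms of \eqref{eq:general} have a nonpositive sum for every $k$. This gives \eqref{eq:headline}.
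\end{Proof}

\begin{remark}
Consider the slotted model, with $Y\equiv1$, $p(a)=a$, and a transmission in every slot. Here $w^2=\epsilon$, and the last two terms of \eqref{eq:general} add up to $q/2$. The policy $\pi^\circ$ also transmits back to back. The usual discrete average age is $\bar\Delta_k=J_k-\frac12$, and so
\[
\bar\Delta_k^{\pi^\circ}\le(1+\epsilon)\,\bar\Delta_k^\pi+\frac12\qquad\text{for every source }k.
\]
Since $\bar\Delta_k^\pi\ge1/q$, the ratio of the optimal weighted ages is at most $(3+\epsilon)/2$. This is below the factor $2$ of \cite{kadota} for every $\epsilon<1$. We note that \cite{kadota} allows unequal erasure probabilities, whereas Theorem~\ref{thm:general} assumes a common one.
\end{remark}

\section{Conclusion}

We compared the best signal-independent policies with and without erasure feedback for tracking $K$ independent OU processes through a shared server. With exponential service, the worst-case ratio of the two optimal sum MSE values is exactly $1+\epsilon$, so feedback can never halve the error. The bound holds for each process separately, and with noisy as well as noiseless samples. It comes from one explicit conversion, which simulates the feedback and replays the simulated successes on a compressed clock. For other service distributions with finite variance and noiseless samples, the same conversion gives the factor $1+\epsilon$ up to an additive term.

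We have not determined whether this additive term is ever necessary. Other open directions are service rates that depend on the process, correlated processes, and signal-dependent sampling.

\end{document}
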